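# When Can the True Model Be Selected? Multiple Testing with Arbitrary Exogenous Covariates and Finite-Variance Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The One Covariate at a Time Multiple Testing (OCMT) procedure of Chudik, Kapetanios and Pesaran selects a pseudo-true model when the data have exponential tails and the number of covariates, $n$, is polynomial in the sample size, $T$. This paper drops both conditions and selects the true model. The covariates are strictly exogenous but otherwise arbitrary. The errors are martingale differences with bounded conditional variance, and of order $\ln n$ responses may be corrupted. Given bounds on the error variance and on the number of signals, we determine, for every design and coefficient vector, when a rule with a polynomially small error rate can find the true model. Each rival model of no greater size must miss the regression function by order $\ln n$ in a capped sum of squares. For a bounded number of signals, this condition is necessary and sufficient up to a constant factor. A stepwise version uses $O(n)$ tests and succeeds under a condition of restricted eigenvalue type. Finally, with homoskedastic errors, more than two moments and further design conditions, a rule using the original critical values attains the Gaussian threshold $\sigma\sqrt{2\ln n/T}$ when signals are orthogonal and pseudo-signals are absent.

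## 1 Introduction

Choosing a few regressors from a very long list requires control of very small probabilities. In the analysis of multiple testing methods this control usually comes from thin tails, which many economic and financial series do not have.

Chudik, Kapetanios and Pesaran (2016, 2018), henceforth CKP, test each covariate separately against the critical value

$$c_p(n)=\Phi^{-1}\!\left(1-\frac{p}{2n^{\delta}}\right).$$

Theorem 4 of their 2016 paper states that the selected model is pseudo-true with probability at least $1-C_0n^{1-\delta}-\exp(-C_1T^{C_2})$. A pseudo-true model contains all the signals and no noise variables, but it may contain pseudo-signals, which are irrelevant covariates correlated with the signals. The theorem assumes exponential tails, martingale difference covariates, nonzero net effects, and $n$ polynomial in $T$.

Later work allows for parameter instability (Chudik, Pesaran and Sharifvaghefi, 2024). Closest to this paper, Kapetanios, Sarafidis and Ventouri (2026) recover the true model by admitting one covariate per stage. They assume exponential tails and exponential mixing. With one signal they need polynomial $n$, a sufficiently large $\delta$, and a coefficient that dominates $\sqrt{\ln n/T}$. With several signals they need a dominance condition or, for their retesting variants, a fixed number of pseudo-signals.

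A larger $\delta$ cannot replace the tail conditions. If one observation dominates a covariate, its $t$-ratio is close to the standardised value of $y_t$ at that date. With chi-squared errors the largest such value is of order $\ln T$, which eventually exceeds $c_p(n)$ for every $\delta$ when $n$ is polynomial in $T$.

This paper corrects for multiplicity in a different way. The critical value stays fixed, and a covariate must exceed it in of order $\ln n$ disjoint subsamples. There are three results.

1. **A characterisation for every design** (Theorems 2 and 3). Suppose that the covariates are strictly exogenous, that the errors are martingale differences with a known bound on their conditional variance, and that the number of signals has a known fixed bound. Allow of order $\ln n$ outliers. We give a condition under which the true model is selected with probability at least $1-pn^{1-\delta}$, for all $n$ and $T$. Up to a constant factor, every rule that controls false selection at this level needs the same condition.
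2. **A stepwise rule** (Theorem 4). Under a condition of restricted eigenvalue type, $O(n)$ tests suffice. For independent and identically distributed (iid) covariate vectors satisfying a small-ball condition, the rule finds finite-variance signals of size $C\sqrt{\ln n/T}$ whenever $\ln n=o(T)$. All the other covariates may be pseudo-signals without any moments.
3. **The sharp constant** (Theorem 5). Suppose that there are no outliers, that the errors are homoskedastic with more than two moments, and that the signals and pseudo-signals satisfy moment and eigenvalue conditions. Then a stepwise rule with the original critical values and a modified standard error selects the true model for every $\delta>1$. It needs neither bound, and its signal threshold is optimal in the orthogonal case.

Several ingredients are known. Combining subsample statistics is the median-of-means idea, used in regression by Hsu and Sabato (2016), Lugosi and Mendelson (2019) and Lecué and Lerasle (2020). Those papers treat independent observations with moment conditions on the covariates. Related devices appear in Ibragimov and Müller (2010) and Meinshausen and Bühlmann (2010). Forward selection followed by pruning is analysed by Wang (2009), Ing and Lai (2011) and Zhang (2011), and testing-based forward selection by Kozbur (2020). Wainwright (2009) gives limits to exact recovery for Gaussian data. We also use a reweighting idea of Cohen et al. (2015) and an inequality of Delyon (2009). The contribution claimed here is the selection theorems. We know of no earlier characterisation for arbitrary designs with finite-variance errors.

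Section 2 sets out the problem and Section 3 the method. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Variable Selection Problem

The data generating process (DGP) is

$$y_t=\mu_t+u_t+o_t,\qquad \mu_t=\beta_0+\sum_{j\in S_0}\beta_jx_{jt},\qquad t=1,\dots,T. \tag{1}$$

Here $S_0\subseteq\{1,\dots,n\}$ indexes the $k$ signals, $\beta_j\ne0$ for $j\in S_0$, and $n\ge2$. The $u_t$ are errors whose conditional variance is at most $\sigma^2$, and the $o_t$ are outliers. We condition on the covariates throughout, except in Corollaries 1 and 2.

A selection rule either reports a set $\hat S$ or declines to report one. No rule can detect arbitrarily small coefficients, so no uniform guarantee against small models is possible. We say that a rule has **level** $\alpha$ if, under every admissible DGP, the probability that it reports a set $\hat S\neq S_0$ with $|\hat S|\ge k$ is at most $\alpha$. The choice corresponding to CKP is $\alpha=pn^{1-\delta}$ with $\delta>1$.

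Let $V_S$ be the span of the constant and the covariates in $S$. The difficulty of the problem is measured by

$$\Delta=\min_{S\ne S_0,\ |S|\le k}\ \inf_{v\in V_S}\ \sum_{t=1}^T\min\left\{\frac{(\mu_t-v_t)^2}{\sigma^2},\,1\right\}. \tag{2}$$

This is the squared distance to the nearest rival model, with each date contributing at most one. In a regular design with small coefficients it is of order $T\min_j\beta_j^2/\sigma^2$. If a signal is nonzero on only $N$ dates, then $\Delta\le N$ whatever its coefficient.

**Notation.** The Euclidean and maximum norms are $\|v\|$ and $\|v\|_\infty$. The Euclidean norm after deleting the $m$ entries that are largest in absolute value is $\|v\|_{(m)}$. We write

$$D_m(S)=\inf_{v\in V_S}\|\mu-v\|_{(m)},\qquad L=\ln n.$$

From now on $C_0$ is a sufficiently large absolute constant.

## 3 A Replicated Multiple Testing Approach

Choose a bound $K\ge1$ on the number of signals, a maximum regression size $l$, and a level $\alpha\in(0,1)$. Put

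$$r=\lceil\ln(2n^l/\alpha)\rceil,\qquad B=14Kr,\qquad c=11\sqrt K. \tag{3}$$

Allocate the dates to $B$ blocks uniformly at random, independently of each other and of the errors. A subscript $b$ denotes restriction to block $b$. Let $M_{S,b}$ be the residual matrix of the regression on a constant and the covariates in $S$ within that block. For $i\notin S$ define

$$a_b(i|S)=\frac{M_{S,b}x_{i,b}}{\|M_{S,b}x_{i,b}\|},\qquad t_b(i|S)=\frac{a_b(i|S)'y_b}{\hat\sigma},$$

with $a_b=0$ if its denominator vanishes. This is the usual $t$-ratio in block $b$, computed with a common error scale $\hat\sigma$.

Let $Q(i|S)$ be the $4r$-th largest of the $|t_b(i|S)|$. Covariate $i$ is **significant given** $S$ if $Q(i|S)>c$. We consider two rules.

**Exhaustive rule** ($l=2K$). Call a set $S$ with $|S|\le K$ *adequate* if no covariate is significant given any $S'\supseteq S$ with $|S'|<l$. Report the smallest adequate set if there is exactly one of that size. Otherwise decline to report.

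**Stepwise rule.** Start from $P=\emptyset$. Repeatedly add a covariate that maximises $Q(i|P)$, until $P$ has $\min(l,n)$ members. Report those $i\in P$ that are significant given $P\setminus\{i\}$.

**Assumption 1.** Conditional on the covariates, $u_t$ is adapted to a filtration $\mathcal F_t$, with $E(u_t|\mathcal F_{t-1})=0$ and $E(u_t^2|\mathcal F_{t-1})\le\sigma^2$.

**Assumption 2.** We have $k\le K$ and $\sigma\le\hat\sigma\le2\sigma$. At most $r$ of the $o_t$ are nonzero. The outliers and $\hat\sigma$ may depend on the data and on the blocks in any way.

The last assumption is needed only for the stepwise rule. Define

$$s_j=\inf_{v\in V_\emptyset}\|x_j-v\|_{(\lfloor r/(2K)\rfloor)},\qquad \Gamma(S)=\sum_{j\in S_0\setminus S}|\beta_j|s_j .$$

**Assumption 3.** For some $\phi>0$ and $m=64B(l+1)^2$, we have $D_m(S)\ge\phi\,\Gamma(S)$ whenever $|S|<l$.

**Remark 1.** Assumptions 1 and 2 place no restriction on the covariates beyond strict exogeneity. They may have unit roots, breaks, common factors or infinite means. Net effects may be zero.

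**Remark 2.** The number $\sigma$ is only an upper bound. With iid finite-variance data and no outliers, take $\sigma$ to be the standard deviation of $y_t$ and $\hat\sigma$ to be $1.5$ times its sample counterpart. If the bounds on $\hat\sigma$ hold only on an event, the probability of its complement is added to the error probabilities below.

**Remark 3.** Assumption 3 is a restricted eigenvalue condition that must survive the deletion of $O(\ln n)$ dates, for fixed $K$, $l$, $p$ and $\delta$. Suppose that the covariates are standardised and $\max_{i,t}x_{it}^2=o(T/L)$. The deletion is then asymptotically immaterial, and $s_j\sim\sqrt T$. It suffices that the sample correlation matrices of $l+K$ covariates have eigenvalues bounded away from zero.

## 4 Theoretical Results

### 4.1 False positives

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-\alpha/2$, no covariate is significant given any $S\supseteq S_0$ with $|S|<l$. In particular, the exhaustive rule has level $\alpha$.*

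**Proof.** See Appendix A.1.1. ∎

### 4.2 The probability of choosing the true model

The next two theorems together are the main result. They hold for every $n$, $T$, design and coefficient vector.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\Delta\ge C_0K^3r$. Then the exhaustive rule satisfies*

$$\Pr(\hat S=S_0)\ge1-\alpha .$$

**Theorem 3.** *Fix the design and the coefficients, and let $\alpha<1/4$. Consider any rule, which may be randomised and may use $\sigma$ and $K$.*

*(i) Suppose that the rule has level $\alpha$ under Assumptions 1 and 2. If it selects $S_0$ with probability at least $1/2$ when the errors are independent $N(0,\sigma^2)$ and there are no outliers, then*

$$\Delta\ge\ln\frac1{4\alpha}.$$

*(ii) Suppose that outliers are ruled out. If the rule has level $\alpha$ and selects $S_0$ with probability at least $1/2$ for all errors satisfying Assumption 1, then $\Delta_{\ln}\ge\frac12\ln\frac1{4\alpha}$. Here $\Delta_{\ln}$ is (2) with $\min(x^2,1)$ replaced by $\ln(1+x^2)$.*

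**Proof.** See Appendices A.1.2 and A.1.3. ∎

**Remark 4.** Take $\alpha=pn^{1-\delta}$, with $K$, $p$ and $\delta>1$ fixed. Then $r$ and $\ln(1/(4\alpha))$ are both of order $\ln n$. Theorems 2 and 3(i) therefore match up to a constant factor. Without outliers the necessary condition changes only through dates at which a rival model errs by many multiples of $\sigma$.

### 4.3 A stepwise procedure

The exhaustive rule uses up to $n^{2K}$ tests. The stepwise rule uses at most $l(n+1)$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, that $l\ge C_0K^6/\phi^4$, and that*

$$\min_{j\in S_0}|\beta_j|s_j\ge C_0K^2\phi^{-2}\sigma\sqrt r. \tag{4}$$

*Then the stepwise rule satisfies $\Pr(\hat S=S_0)\ge1-\alpha$.*

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $K$ fixed and $\alpha=pn^{1-\delta}$, $\delta>1$. Let the covariate vectors be iid over $t$, and let the signals have a fixed distribution with unit variances. Suppose that, for some fixed $\pi>0$,*

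$$\Pr(|x_{jt}-w_t|\ge\pi)\ge\pi \tag{5}$$

*for every signal $j$ and every affine function $w_t$ of the other covariates at date $t$. Then, for every sufficiently large fixed $l$, there is a constant $C$ with the following property. If $n\to\infty$, $\ln n=o(T)$ and $\min_j|\beta_j|\ge C\sigma\sqrt{\ln n/T}$, the stepwise rule selects the true model with probability tending to one.*

**Proof.** See Appendix A.1.4. ∎

### 4.4 The sharp constant with the original critical values

The constants above are large. Under stronger conditions we can remove the blocks and the inputs $K$, $l$ and $\hat\sigma$.

Let $z_i$ be the demeaned covariate $x_i$ scaled to unit length. Using the full sample, put $a=a(i|S)=M_Sz_i/\|M_Sz_i\|$ and $e=M_Sy$. Define

$$t(i|S)=\frac{a'e}{\operatorname{se}(a,e)},\qquad \operatorname{se}(a,v)^2=\frac23\cdot\frac1T\sum_tv_t^2+\frac13\sum_ta_t^2v_t^2, \tag{6}$$

with $t(i|S)=0$ if a denominator vanishes. This combines the classical variance estimator with that of White (1980). The weights are those in the martingale inequality of Delyon (2009); see also Bercu and Touati (2019). In this subsection and in its proofs, "significant" means $|t(i|S)|>c_p(n)$.

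**Full-sample rule.** Start from $P=\emptyset$ and repeat two steps.

1. Rank the members of $P$ by their absolute conventional $t$-ratios in the regression on $P$. Consider the sets formed by the top $0,1,\dots,|P|$ members. If no covariate is significant given one of these sets, report the smallest such set and stop.
2. Otherwise, among the covariates significant given $P$, add the one that most reduces the residual sum of squares.

**Assumption 4.** There are no outliers, $k\ge1$ and $\sigma$ are fixed, and $n,T\to\infty$. Assumption 1 holds with $E(u_t^2|\mathcal F_{t-1})=\sigma^2$, and $E|u_t|^q$ is uniformly bounded for some $q>2$. There are a set $R\supseteq S_0$ and a constant $\lambda\in(0,1]$ such that:

(a) $L^{q/2}\sum_{j\in R}\sum_t|z_{jt}|^q\to0$;

(b) $\max_{j\in R,\,i\notin R}|z_i'z_j|\to0$;

(c) for each fixed $d$, eventually every sample correlation matrix of at most $d$ members of $R$ has eigenvalues at least $\lambda$.

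The set $R$ plays the role of the signals and pseudo-signals.

**Theorem 5.** *Suppose that Assumption 4 holds, and fix $\delta>1$, $p\in(0,1)$ and $\varepsilon>0$. There is a constant $C=C(k,\lambda)$ such that the full-sample rule selects the true model with probability tending to one whenever*

$$\frac\lambda\sigma\min_{j\in S_0}|\beta_j|\,\|M_\emptyset x_j\|\ge(1+\varepsilon)\sqrt{2\delta\ln n}+C\sqrt{\ln|R|}. \tag{7}$$

**Corollary 2.** *Retain the conditions of Assumption 4 other than (a)–(c), and let the errors be independent of the covariates. Let the $k$ signals and $k^*$ pseudo-signals form a martingale difference vector with bounded $q$-th moments. Let its conditional covariance matrix be constant, with unit diagonal and eigenvalues at least $\lambda$. Let each remaining covariate be independent of this process and otherwise arbitrary. If*

$$(k+k^*)(\ln n)^{q/2}=o(T^{q/2-1}),$$

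*then the conclusion of Theorem 5 holds with $\sqrt T$ in place of $\|M_\emptyset x_j\|$, with $|R|=k+k^*$, and with a possibly larger $C$.*

**Proof.** See Appendix A.1.5. ∎

**Remark 5.** With orthogonal signals and no pseudo-signals, letting $\delta\downarrow1$ and $\varepsilon\downarrow0$ gives the threshold $\sigma\sqrt{2\ln n/T}$. This cannot be lowered even for independent Gaussian data. With one signal at a uniformly drawn position, the sample carries at most $T\beta^2/(2\sigma^2)$ nats of information about that position. Fano's inequality then bounds the probability of success by $\{T\beta^2/(2\sigma^2)+\ln2\}/\ln n$.

## 5 Conclusion

Selection by multiple testing does not need thin tails. With finite-variance errors, of order $\ln n$ outliers and a bounded number of signals, what matters is whether the capped distance (2) exceeds a multiple of $\ln n$.

Some limitations remain. Strict exogeneity excludes lagged dependent variables, which Kapetanios, Sarafidis and Ventouri (2026) allow under thin tails. Unbounded conditional variances are also excluded. Theorems 2 and 4 permit $K$ to grow, but we do not claim that their dependence on $K$ is optimal, and their constants are too large to guide practice. The small-sample behaviour of the rules is not studied here.

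## A Appendix

### A.1 Proofs of theorems

#### A.1.1 Proof of Theorem 1

Condition on the blocks and fix $i\notin S$. If $|a_b'u_b|>c\sigma$ in at least $r$ blocks, then $\prod_{b\in I}(a_b'u_b)^2>(c\sigma)^{2r}$ for some set $I$ of $r$ blocks. By Lemma 1 and Markov's inequality, this has probability at most

$$\binom Br c^{-2r}\le\left(\frac{14e}{121}\right)^r\le e^{-r}.$$

There are at most $n^l$ pairs $(i,S)$ with $i\notin S$ and $|S|<l$, and $n^le^{-r}\le\alpha/2$. The outliers affect at most $r$ blocks. Hence, with probability at least $1-\alpha/2$, every such pair satisfies

$$|a_b'y_b-a_b'\mu_b|\le c\sigma\quad\text{in all but at most }2r\text{ blocks}. \tag{A.1}$$

If $S\supseteq S_0$, then $a_b'\mu_b=0$, so $Q(i|S)\le c$. Thus $S_0$ is adequate, and any other set reported by the exhaustive rule is smaller than $S_0$. ∎

#### A.1.2 Proof of Theorem 2

Let $m=64B(k+2)^2\le576BK^2$. Take any $S\ne S_0$ with $|S|\le k$. Deleting $m$ dates lowers the sum in (2) by at most $m$. For large $C_0$, therefore,

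$$D_m(S)^2\ge\sigma^2(\Delta-m)\ge32BKc^2\sigma^2 .$$

Apply Lemma 2 to these sets, of which there are at most $n^l$. Since $n^l2^{-B}\le\alpha/2$, with probability at least $1-\alpha/2$ each of them satisfies

$$\|M_{S,b}\mu_b\|^2\ge16Kc^2\sigma^2\quad\text{in at least }7Kr\text{ blocks}. \tag{A.2}$$

Suppose that (A.1) and (A.2) hold. List the signals outside $S$ as $j_1,\dots,j_g$, and put $S^{(h)}=S\cup\{j_1,\dots,j_{h-1}\}$. Then $g\le K$ and $|S^{(h)}|<2K$. Successive orthogonalisation gives

$$\|M_{S,b}\mu_b\|^2=\sum_{h=1}^g\{a_b(j_h|S^{(h)})'\mu_b\}^2 .$$

In each block counted in (A.2), some term is at least $(4c\sigma)^2$. Hence one value of $h$ has this property in at least $7r$ blocks. By (A.1), in at least $5r$ of them,

$$|a_b(j_h|S^{(h)})'y_b|\ge3c\sigma>c\hat\sigma.$$

So $S$ is not adequate. Since $S_0$ is adequate, it is reported. ∎

#### A.1.3 Proof of Theorem 3

Take $v\in V_S$ with $S\neq S_0$ and $|S|\le k$, and put $d=(\mu-v)/\sigma$. Under any admissible DGP with regression function $v$ and support in $S$, the event $\hat S=S_0$ has probability at most $\alpha$. If this event has probability at least $1/2$ under a DGP with regression function $\mu$, the data processing inequality for the Kullback–Leibler divergence gives

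$$\mathrm{KL}(\Pr\nolimits_\mu\|\Pr\nolimits_v)\ge\tfrac12\ln\frac1{4\alpha(1-\alpha)}\ge\tfrac12\ln\frac1{4\alpha}. \tag{A.3}$$

(i) Suppose that $\Delta<\ln(1/(4\alpha))$. Choose $v$ with $\sum_t\min(d_t^2,1)<\ln(1/(4\alpha))$. Fewer than $r$ dates have $|d_t|>1$. Under $v$, use Gaussian errors and put $o_t=\sigma d_t$ at those dates. The divergence is then $\frac12\sum_{|d_t|\le1}d_t^2$, which contradicts (A.3).

(ii) Let the $y_t$ be independent, with the two values

$$(\mu_t+v_t)/2\pm\sigma\sqrt{1+d_t^2/4}.$$

Put $\rho_t=d_t/\sqrt{4+d_t^2}$. Probabilities $(1\pm\rho_t)/2$ give mean $\mu_t$, and the reversed probabilities give mean $v_t$. Both laws have variance $\sigma^2$. Their chi-squared divergence is $4\rho_t^2/(1-\rho_t^2)=d_t^2$, so Jensen's inequality gives $\mathrm{KL}\le\sum_t\ln(1+d_t^2)$. Apply (A.3) and take the infimum over $S$ and $v$. ∎

#### A.1.4 Proofs of Theorem 4 and Corollary 1

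Put $\bar s_j=s_j\sqrt{2K/r}$, $\bar\Gamma(S)=\Gamma(S)\sqrt{2K/r}$ and $\rho=\phi^2/(56K^2)$. If $S$ omits a signal, (4) gives $\rho\bar\Gamma(S)\ge4c\sigma$.

Call a block *regular* if $\|M_{\emptyset,b}x_{j,b}\|\le\bar s_j$ for all signals. For each $j$, at most $r/(2K)$ blocks contain a date deleted in the definition of $s_j$. At most $r/(2K)$ other blocks violate the bound, because their sums of squares total at most $s_j^2$. Thus at most $r$ blocks are irregular.

Write $d_b=M_{S,b}\mu_b$. By Lemma 2 and Assumption 3, with probability at least $1-\alpha/2$, every $S$ that omits a signal and has $|S|<l$ satisfies

$$\|d_b\|^2\ge\frac{\phi^2\Gamma(S)^2}{2B}=\rho\,\bar\Gamma(S)^2\quad\text{in at least }7Kr\text{ blocks}. \tag{A.4}$$

Suppose that (A.1) and (A.4) hold. Fix such an $S$ and write $\bar\Gamma=\bar\Gamma(S)$.

*Some omitted signal has a large statistic.* In a regular block, $\|d_b\|\le\bar\Gamma$ and

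$$\|d_b\|^2=\sum_{j\in S_0\setminus S}\beta_jx_{j,b}'d_b\le\bar\Gamma\max_{j\in S_0\setminus S}|a_b(j|S)'\mu_b| .$$

At least $(7K-1)r$ of the blocks in (A.4) are regular. Hence one omitted signal $j$ has $|a_b(j|S)'\mu_b|\ge\rho\bar\Gamma$ in at least $6r$ blocks. By (A.1),

$$\hat\sigma Q(j|S)\ge\rho\bar\Gamma-c\sigma. \tag{A.5}$$

*All signals enter.* The covariate $i$ added to $S$ also satisfies (A.5). Among its $4r$ leading blocks, at least $r$ are regular and satisfy the inequality in (A.1). In these blocks,

$$|a_b(i|S)'\mu_b|\ge\rho\bar\Gamma-2c\sigma\ge\rho\bar\Gamma/2.$$

Adding $i$ lowers each $\|d_b\|^2$ by $\{a_b(i|S)'\mu_b\}^2$. The sum of $\|d_b\|^2$ over regular blocks therefore falls by at least $r\rho^2\bar\Gamma^2/4$. This sum is at most $B\bar\Gamma^2$, and $\bar\Gamma$ changes only when a signal enters. So the same set of omitted signals persists for at most $56K/\rho^2$ stages. All signals enter within $56K^2/\rho^2=56^3K^6/\phi^4<l$ stages.

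*Pruning.* For a signal $j$, take $S=P\setminus\{j\}$. Then $j$ is the only omitted signal, so (A.5) gives $\hat\sigma Q(j|S)\ge3c\sigma>c\hat\sigma$. Every other member of $P$ is tested given a superset of $S_0$, and is removed by (A.1). This proves Theorem 4.

For Corollary 1, consider the events in (5) for which $w_t$ involves a given set of at most $l+K$ covariates. They are unions of two half-spaces, so their Vapnik–Chervonenkis dimension $\nu$ is bounded. By the Vapnik–Chervonenkis inequality, the probability that any of them has sample frequency below $\pi/2$ is at most $8(T+1)^\nu e^{-T\pi^2/128}$. There are $e^{o(T)}$ choices of the signal and the set. Hence, with probability tending to one, all these frequencies are at least $\pi/2$.

For an omitted signal $j$ and $v\in V_S$, we can write $\mu-v=\beta_j(x_j-w)$ with $w$ of this form. Since $m=o(T)$, we obtain $D_m(S)^2\ge\beta_j^2\pi^3T/4$. The same argument gives $s_j^2\ge\pi^3T/4$. By the law of large numbers, $s_j^2\le2T$ with probability tending to one. Assumption 3 then holds with $\phi=\pi^{3/2}/(\sqrt8K)$, which does not depend on $l$. Finally $r=O(\ln n)$, so (4) holds for large $C$. ∎

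#### A.1.5 Proofs of Theorem 5 and Corollary 2

Take $\sigma=1$. Put $\gamma_j=\beta_j\|M_\emptyset x_j\|$, $z_0=T^{-1/2}(1,\dots,1)'$ and

$$N=k\lceil1+(9k/\lambda)\ln(k/\lambda)\rceil .$$

Let $\mathcal V$ be the union of the spans of $z_0$ and at most $N+k+1$ vectors $z_j$ with $j\in R$. By (c), the coefficients of any $v\in\mathcal V$ have absolute sum at most $C(k,\lambda)\|v\|$.

*Step 1: uniform bounds.* Apply Lemma 4 to $\xi_{jt}=z_{jt}u_t$ for $j\in R\cup\{0\}$. Its moment condition follows from (a), because $z_0$ minimises $\sum_t|z_t|^q$ among unit vectors. Condition (a) also gives $\sqrt L\max|z_{jt}|\to0$ over these $j$.

Together with (b), this yields an event of probability tending to one on which, uniformly over $v\in\mathcal V$ and $i\notin R$,

$$\begin{gathered}\|v\|_\infty=o(\|v\|/\sqrt L),\qquad |v'u|\le h\|v\|,\\ \sum_tv_t^2u_t^2=(1+o(1))\|v\|^2,\qquad |z_i'v|=o(\|v\|).\end{gathered} \tag{A.6}$$

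Here $h=C_1\sqrt{\ln|R|}+o(\sqrt L)$, with $C_1$ depending only on $k$ and $\lambda$. We take $C=4C_1$ in (7).

Put $c_1=\sqrt{(1+\delta)L}$, and recall that $c_p(n)^2\sim2\delta L$. Apply Lemma 3 with threshold $\sqrt{2\delta'L}$, where $1<\delta'<(1+\delta)/2$, and use $\|u\|^2/T\to1$. With probability tending to one,

$$|a'u|\le c_1\operatorname{se}(a,u)\quad\text{for the at most }2n\text{ vectors }a=z_i\text{ and }a=a(i|S_0). \tag{A.7}$$

The rest of the argument is deterministic. Let $S\subseteq R$ with $|S|\le N$, and put $d=M_S\mu$ and $w=u-M_Su$. Both belong to $\mathcal V$. Since $\|w\|^2=w'u$, we have $\|w\|\le h=O(\sqrt L)$. For a unit vector $a$, the function $\operatorname{se}(a,\cdot)$ is a norm bounded by $\|\cdot\|_\infty$. As $e=u+d-w$, it follows that

$$\operatorname{se}(a,e)=\operatorname{se}(a,u)+o(1+\|d\|/\sqrt L). \tag{A.8}$$

*Step 2: an omitted signal is significant.* Suppose that $A=S_0\setminus S$ is nonempty, and let $G=\max_{j\in A}|a(j|S)'d|$. By (c),

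$$\lambda\|\gamma_A\|^2\le\|d\|^2=\sum_{j\in A}\gamma_jz_j'd\le G\sum_{j\in A}|\gamma_j| .$$

Hence $G\ge\lambda\min_j|\gamma_j|$ and $G\ge\sqrt{\lambda/k}\,\|d\|$. Condition (7) now gives

$$G\ge\sqrt L,\qquad h\le(\tfrac14+o(1))G,\qquad h+c_p(n)\le(\vartheta+o(1))G,$$

where $\vartheta=\max\{1/4,1/(1+\varepsilon)\}<1$.

For the maximising signal, $a\in\mathcal V$ and $|a'e|\ge G-h$. By (A.6) and (A.8), $c_p(n)\operatorname{se}(a,e)=c_p(n)+o(G)$. So this signal is significant.

*Step 3: no covariate outside $R$ is added.* Let $i\notin R$ and $a=a(i|S)$, and suppose that $|a'e|\ge G/2$. The projection $v=z_i-M_Sz_i$ belongs to $\mathcal V$ and satisfies $\|v\|^2=z_i'v$. Hence $\|v\|=o(1)$.

By (A.6), $z_i'd=o(G)$, $v'u=o(G)$ and $\sum_tv_t^2u_t^2=o(1)$. Since $\operatorname{se}(z_i,u)$ is bounded away from zero,

$$|z_i'u|=(1+o(1))|a'e|,\qquad \operatorname{se}(a,u)=(1+o(1))\operatorname{se}(z_i,u).$$

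The error in (A.8) is $o(|a'e|/\sqrt L)$. Thus (A.7) gives $\operatorname{se}(a,e)\ge(1-o(1))|a'e|/c_1$, and $i$ is not significant.

The added covariate maximises $|a'e|$ among the significant ones. By Step 2 it has $|a'e|\ge G-h\ge G/2$, so it belongs to $R$.

*Step 4: all signals enter.* The added covariate has $|a'd|\ge G-2h\ge G/3$. It therefore multiplies $\|d\|^2$ by at most $1-\lambda/(9k)$. While $A$ is unchanged, $\|d\|^2$ stays between $\lambda\|\gamma_A\|^2$ and $k\|\gamma_A\|^2$. Hence all signals enter within $N$ stages. The rule cannot stop earlier, because Step 2 applies to every subset of $P$.

*Step 5: stopping.* Once $P\supseteq S_0$, the conventional $t$-ratios are proportional to $a(i|P\setminus\{i\})'y$. In absolute value these are at most $h$ for non-signals and, by Step 2, greater than $h$ for signals. The top $k$ members therefore form $S_0$. Each smaller top set leaves a significant signal outside it. Given $S_0$ we have $d=0$, so (A.7) and (A.8) show that no covariate is significant. This proves Theorem 5.

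For Corollary 2, apply Lemma 4 to $\xi_{jt}=x_{jt}/\sqrt T$ for $j\in R$. The sample means and covariances converge uniformly, and $\max_{j\in R,t}|x_{jt}|=o_p(\sqrt{T/L})$. This gives (c) with any smaller $\lambda$, and $\|M_\emptyset x_j\|^2/T\to_p1$ uniformly. Condition (a) follows from Markov's inequality.

For (b), condition on $x_i$ and apply Lemma 3 to $\xi_t=z_{it}x_{jt}$ with threshold $\sqrt{6L}$. With probability tending to one, for all pairs $i\notin R$ and $j\in R$,

$$|z_i'x_j|\le\sqrt{6L}\,\Big(1+\max_t|x_{jt}|\Big)=o_p(\sqrt T).$$

Now condition on the covariates and apply Theorem 5 with slightly smaller $\lambda$ and $\varepsilon$. ∎

### A.2 Lemmas

**Lemma 1.** *Suppose that Assumption 1 holds. Let $a_b$, $b\in I$, be nonrandom vectors with disjoint supports and norms at most one. Then $E\prod_{b\in I}(a_b'u)^2\le\sigma^{2|I|}$.*

**Proof.** Each process

$$Y_{bt}=\Big(\sum_{s\le t}a_{bs}u_s\Big)^2+\sigma^2\sum_{s>t}a_{bs}^2$$

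is a nonnegative supermartingale. At most one of them changes at each date, so their product is also a supermartingale. Compare its expectations at dates $0$ and $T$. ∎

The weights in the next proof are the leverage-reducing weights of Cohen et al. (2015). We include a construction.

**Lemma 2.** *Fix $S$ and let $m\ge64B(|S|+2)^2$. With probability at least $1-2^{-B}$, at least $B/2$ blocks satisfy*

$$\|M_{S,b}\mu_b\|^2\ge D_m(S)^2/(2B). \tag{A.9}$$

**Proof.** *One block.* Let $F$ be the matrix whose $d=|S|+2$ columns are $\mu$, the constant and the covariates in $S$. Denote its rows by $f_t'$. Put $h=1/(64Bd)$ and fix $\eta>0$. Minimise

$$\ln\det A(w)-h\sum_t\ln w_t,\qquad A(w)=\eta I+\sum_tw_tf_tf_t',$$

over $w\in(0,1]^T$. A minimiser exists because the objective diverges as any $w_t\to0$.

At the minimiser let $g_t=\sqrt{w_t}A^{-1/2}f_t$. The first-order conditions give $\|g_t\|^2\le h$, with equality when $w_t<1$. Since $\sum_t\|g_t\|^2\le d$, at most $d/h\le m$ weights are below one.

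Let $I_t$ indicate that date $t$ is in block $b$, and put $H=\sum_t(BI_t-1)g_tg_t'$. Its expected squared Frobenius norm is at most

$$B\sum_t\|g_t\|^4\le Bhd=1/64.$$

So its operator norm is at most $1/2$ with probability at least $15/16$. On that event, for every $\theta$,

$$B\sum_tI_t(f_t'\theta)^2\ge\sum_tw_t(f_t'\theta)^2-\tfrac12\theta'A\theta\ge\tfrac12\|F\theta\|_{(m)}^2-\tfrac\eta2\|\theta\|^2 .$$

The event that the first expression dominates the last for all $\theta$ does not involve $w$, and it shrinks as $\eta\downarrow0$. It therefore has probability at least $15/16$ at $\eta=0$ too. Minimising over $\theta$ with first coordinate one gives (A.9) for block $b$.

*Many blocks.* Say that a block fails if it violates (A.9). A failing block still fails when dates are removed from it. Fix a set $J$ of blocks. One date at a time, replace the allocation by one in which that date joins each block independently with probability $1/B$.

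Given the other dates, failure of all the blocks in $J$ is either impossible or occurs exactly when this date avoids some $j$ particular blocks. The replacement changes the probability of the latter from $1-j/B$ to $(1-1/B)^j$, which is no smaller.

After all the replacements the blocks are independent, with unchanged marginal laws. Hence all the blocks in $J$ fail with probability at most $16^{-|J|}$. The probability that at least $B/2$ blocks fail is at most $2^B16^{-B/2}=2^{-B}$. ∎

The next lemma combines the supermartingale of Delyon (2009) with the method of mixtures of de la Peña, Klass and Lai (2004).

**Lemma 3.** *Let $\xi_t$ be martingale differences with $\sum_tE(\xi_t^2|\mathcal F_{t-1})\le1$. Put $Z=\sum_t\xi_t$ and $V=(2+\sum_t\xi_t^2)/3$. For $x\ge\sqrt5$,*

$$\Pr(|Z|\ge x\sqrt V)\le5x^2e^{-x^2/2}.$$

**Proof.** The function $\ln(1+s+s^2/3)-s+s^2/6$ vanishes at zero and has derivative $s^3/\{9(1+s+s^2/3)\}$. Hence $e^{s-s^2/6}\le1+s+s^2/3$. By iterated conditioning, $W_\theta=\exp(\theta Z-\theta^2V/2)$ has expectation at most one.

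Since $EZ=0$ and $EV\le1$, we also have $E(W_\theta-1-\ln W_\theta)\le\theta^2/2$. The function $W-1-\ln W$ is nonnegative, and is at least $W/2$ for $W\ge6$. Thus, for $\theta>0$,

$$E\{W_\theta 1(W_\theta\ge6)\}\le\min(1,\theta^2)\le\theta.$$

If $Z\ge x\sqrt V$, then $W_\theta\ge e^{(x^2-1)/2}\ge6$ for all $\theta\in[(x-1)/\sqrt V,x/\sqrt V]$. This interval lies in $(0,x\sqrt{3/2}]$ and has mass at least $1/x$ under $d\theta/\theta$. Integration gives

$$\Pr(Z\ge x\sqrt V)\,e^{(x^2-1)/2}/x\le x\sqrt{3/2}.$$

Add the same bound for $-Z$. ∎

**Lemma 4.** *Let $\xi_{jt}$, $j\in J$, be martingale differences for a common filtration, with $|J|\le n+1$ and $n\to\infty$. Suppose that $\Omega_{ij}=\sum_tE(\xi_{it}\xi_{jt}|\mathcal F_{t-1})$ is nonrandom, that $\Omega_{jj}=1$, and that*

$$\kappa=L^{q/2}\sum_{j,t}E|\xi_{jt}|^q\to0$$

*for some $q>2$. Then*

$$\sqrt L\max_{j,t}|\xi_{jt}|\to_p0,\qquad \max_{i,j}\Big|\sum_t\xi_{it}\xi_{jt}-\Omega_{ij}\Big|\to_p0 .$$

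*Moreover, $\max_j|\sum_t\xi_{jt}|\le3\sqrt{\ln|J|}+L^{1/4}$ with probability tending to one.*

**Proof.** Put $\tau=\kappa^{1/(2q)}/\sqrt L$ and $\bar\xi_{jt}=\xi_{jt}1(|\xi_{jt}|\le\tau)$. Then

$$\Pr\Big(\max_{j,t}|\xi_{jt}|>\tau\Big)\le\sqrt\kappa,\qquad \sum_{j,t}E(\xi_{jt}-\bar\xi_{jt})^2\le\tau^2\sqrt\kappa .$$

The first bound proves the first claim. By the second bound and the Cauchy–Schwarz inequality, $\sum_tE(\bar\xi_{it}\bar\xi_{jt}|\mathcal F_{t-1})-\Omega_{ij}\to_p0$ uniformly.

The conditionally centred products $\bar\xi_{it}\bar\xi_{jt}$ are bounded by $2\tau^2$ and have total conditional variance at most $\tau^2$. By the inequality of Freedman (1975), their sum exceeds $\epsilon$ in absolute value with probability at most

$$2\exp\left\{-\frac{\epsilon^2}{2\tau^2(1+2\epsilon)}\right\}.$$

Since $\tau^2L\to0$, a union bound over pairs proves the second claim.

For the last claim, apply Lemma 3 with $x=2\sqrt{\ln|J|}+L^{1/4}/2$. For large $n$ the union bound is at most $|J|e^{-x^2/4}\to0$. By the second claim, every $V$ is at most $2$ with probability tending to one. ∎
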